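# DIMENSION-FREE CURVATURE BOUNDS FOR HIERARCHICAL TUCKER AND TENSOR-TRAIN TENSORS, AND THEIR LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of dynamical approximation in the hierarchical Tucker (HT) and Tensor Train (TT) formats by Lubich, Rohwedder, Schneider and Vandereycken rests on curvature estimates whose constants grow linearly with the dimension $d$. We study how far these estimates can be improved, for real tensors with $d\ge3$ and in the worst case over all mode sizes and ranks. In the Frobenius norm the growth disappears: the optimal constant for the derivative of the tangent space projector is below $\sqrt2$ and tends to $\sqrt2$. Unlike in the matrix case, this norm cannot be weakened. For every unitarily invariant norm of the unfoldings that dominates no positive multiple of it, the constant tends to infinity for TT and has exact order $\sqrt d$ for every HT tree. We then bound the principal curvatures by the largest discarded block of an unfolding, and find the optimal constant, up to absolute factors, for every unitarily invariant norm. For HT it always has order $\sqrt d$. For TT it has order $(\ln d)^{1-1/p}$ in the Schatten $p$-norm, and in the nuclear norm it is at most $4$ and tends to $4$. For $1\le p\le2$ and small best-approximation errors, these constants are, up to a factor $4$, the optimal prefactors in bounds for the distance between the dynamical and the best approximation in terms of truncation errors.

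**Key words.** Dynamical low-rank approximation, hierarchical Tucker format, Tensor Train format, curvature, unitarily invariant norms, lower bounds.

**AMS subject classifications.** 15A69, 15A60, 53A07, 65F99, 65L05

## 1. Introduction

Let $A(t)$ be a time-dependent tensor in $\mathcal V=\mathbb R^{n_1\times\dots\times n_d}$, and let $\mathcal M\subset\mathcal V$ be a manifold of tensors of fixed HT or TT rank. The dynamical approximation of $A(t)$ solves

$$\dot Y=P_Y\dot A,\qquad Y(0)\in\mathcal M,\tag{1.1}$$

where $P_Y$ is the orthogonal projector onto the tangent space $\mathcal T_Y\mathcal M$. Lubich, Rohwedder, Schneider and Vandereycken [16] proved that $Y(t)$ is locally a quasi-best approximation. Their key result, [16, Lemma 4.5], states that

$$\|(P_{\tilde X}-P_X)Z\|\le C\rho^{-1}\|\tilde X-X\|\,\|Z\|,\tag{1.2}$$

$$\|(I-P_X)(\tilde X-X)\|\le 2C\rho^{-1}\|\tilde X-X\|^2\tag{1.3}$$

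for $X,\tilde X\in\mathcal M$ with $\|\tilde X-X\|\le\rho/(96d)$. Here $\rho$ is a lower bound for the nonzero singular values of the unfoldings of $X$, and $C\le48d$. For TT tensors they obtain $C\le32d$.

Later estimates for the TT format, by Budzinskiy and Zamarashkin [4] and by Bachmayr, Eisenmann and Uschmajew [1], hold globally and have smaller constants, which still grow like a power of $d$. More is known in two special cases. For tensors of rank one, Breiding and Eggleston [3] found the maximal curvature $\sqrt{2-2/d}$. For matrices, Koch and Lubich [13] proved (1.2) with the spectral norm of $Z$. Moreover, the principal curvatures of the matrix manifold are quotients of discarded and retained singular values, which Feppon and Lermusiaux [7] used to sharpen the error analysis.

These cases suggest three improvements of (1.2) and (1.3), and we examine each of them.

(i) *Removing the dimension.* This is possible for all trees and ranks. Estimate (1.3) holds globally with $1/\sqrt2$ in place of $2C$, and no smaller absolute constant works. Estimate (1.2) holds with $C=2\sqrt2$ for $\|\tilde X-X\|\le\rho/4$.

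(ii) *Weakening the norm of $Z$.* This is incompatible with (i). Replace $\|Z\|$ by the largest value of a unitarily invariant norm on the unfoldings of $Z$. In both formats, the constant stays bounded in $d$ if and only if this norm dominates a positive multiple of the Frobenius norm. For HT tensors, every other norm gives the order $\sqrt d$. In particular, the constant jumps from below $\sqrt2$ to at least $\sqrt{d/8}$ as soon as the Schatten exponent exceeds $2$.

(iii) *Using only the largest truncation error of an unfolding.* Here the formats differ. For TT tensors the principal curvatures are at most $4/\rho$ times the largest nuclear norm of a discarded block. With the Frobenius norm of these blocks, the optimal factor has order $\sqrt{\ln d}$. For HT tensors it has order $\sqrt d$, for every tree and every norm.

All lower bounds are worst-case statements over mode sizes and ranks, and most of our examples have ranks that grow with $d$.

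Sections 2 and 3 fix the notation and describe the geometry of $\mathcal M$. Section 4 states the two main theorems and proves their upper bounds. Section 5 draws the consequences for (1.1). Section 6 constructs the examples that give the lower bounds.

## 2. Norms and tensor formats

### 2.1. Unitarily invariant norms

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral or operator norm, and $\|\cdot\|_*$ for the nuclear norm. Throughout, $\Phi$ is a unitarily invariant norm on matrices of all sizes, that is, a symmetric norm of the sequence of singular values. It is normalized so that $\|\cdot\|_2\le\Phi\le\|\cdot\|_*$. We call $\Phi$ *weak* if $\inf_{\mathbf M\ne0}\Phi(\mathbf M)/\|\mathbf M\|=0$. The Schatten $p$-norm is weak exactly when $p>2$.

Let $d\ge3$, and put

$$\ell=\lceil\ln d\rceil,\qquad \lambda_\Phi(d)=\ell/\Phi(\mathbf I_\ell).$$

For the Schatten $p$-norm, $\lambda_\Phi(d)=\ell^{1-1/p}$.

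Fan's dominance theorem [2, Ch. IV] says that $\Phi(\mathbf M)\le\Phi(\mathbf M')$ if $\sum_{i\le r}\sigma_i(\mathbf M)\le\sum_{i\le r}\sigma_i(\mathbf M')$ for all $r$. Comparison with multiples of $\mathbf I_\ell$ gives

$$\sum_{i\le\ell}\sigma_i(\mathbf M)\le\lambda_\Phi(d)\,\Phi(\mathbf M),\tag{2.1}$$

$$\Phi(\mathbf M)\le a\,\Phi(\mathbf I_\ell)\quad\text{if }\|\mathbf M\|_2\le a\text{ and }\|\mathbf M\|_*\le a\ell.\tag{2.2}$$

By (2.1), $\lambda_\Phi(d)\to\infty$ unless $\Phi$ is equivalent to the nuclear norm. In particular, $\lambda_\Phi(d)\to\infty$ for every weak norm.

### 2.2. The two formats

For $\tau\subset\{1,\dots,d\}$, the unfolding $\mathbf X^{(\tau)}$ of $X\in\mathcal V$ has the modes in $\tau$ as row indices. We describe a format by a family $\mathcal S=\{\tau_1,\dots,\tau_m\}$ of sets of modes, any two of which are nested or disjoint.

- For HT with a binary dimension tree, $\mathcal S$ consists of all nodes except the root and one of its sons of largest cardinality. That son only repeats the unfolding of its brother. Thus $m=2d-3$, all singletons belong to $\mathcal S$, and $|\tau_j|\le d-2$.
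- For TT, $\tau_j=\{1,\dots,j\}$ and $m=d-1$.

We number the sets so that $\tau_i\subsetneq\tau_j$ implies $i<j$. Let

$$\mathcal M=\{X\in\mathcal V:\operatorname{rank}\mathbf X^{(\tau_j)}=k_j\text{ for all }j\},\qquad \rho(X)=\min_j\sigma_{k_j}(\mathbf X^{(\tau_j)}),$$

where the ranks $k_j\ge1$ are such that $\mathcal M\neq\emptyset$. This is a smooth embedded manifold [12, 19]. The closed set $\mathcal M_\le$ of tensors with ranks at most $k_j$ coincides with $\mathcal M$ near each point of $\mathcal M$. A *best approximation* is a nearest point in $\mathcal M_\le$.

## 3. The geometry of the fixed-rank manifold

The facts in this section are essentially known. See [15, 16] for the projector, [8] for the splitting of the TT normal space, and [18] for the second-order geometry of TT tensors. We derive them in the form that we need.

### 3.1. The tangent space

Fix $X\in\mathcal M$. For a set of modes $\sigma$, let $\Pi_\sigma$ act on these modes as the orthogonal projector onto the column space of $\mathbf X^{(\sigma)}$. Since $\Pi_\sigma X=X$, we have $\Pi_\sigma\Pi_\tau=\Pi_\tau\Pi_\sigma=\Pi_\tau$ for $\sigma\subseteq\tau$. Put

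$$L_j=\Pi_{\tau_j},\qquad R_j=\Pi_{\tau_j^c},\qquad B_j=(I-L_j)(I-R_j).$$

We call $(B_jZ)^{(\tau_j)}$ the $j$th *discarded block* of $Z$.

The $L_j$ commute with each other, and $R_j$ commutes with $L_1,\dots,L_j$. Hence

$$Q_0=I,\qquad Q_j=L_1\cdots L_j,\qquad D_j=Q_{j-1}-Q_j$$

are orthogonal projectors, and $D_1,\dots,D_m,Q_m$ are mutually orthogonal with sum $I$. Each factor of $Q_{j-1}$ acts only on the rows or only on the columns of the $\tau_j$-unfolding.

In bases of singular vectors, $\mathbf X^{(\tau_j)}=\operatorname{diag}(\mathbf\Sigma,0)$. A nearby matrix $\mathbf Y$ has rank $k_j$ exactly when its blocks satisfy

$$\mathbf Y_{22}=\mathbf Y_{21}\mathbf Y_{11}^{-1}\mathbf Y_{12}.\tag{3.1}$$

Differentiation shows that $B_j\xi=0$ for all $\xi\in\mathcal T_X\mathcal M$. The range of $B_j$ is therefore normal to $\mathcal M$.

**LEMMA 3.1.** *We have $I-P_X=\sum_jD_j(I-R_j)$. In particular, $D_jP_X=D_jR_j$.*

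*Proof.* The projector $D_j(I-R_j)=B_jQ_{j-1}$ has normal range. It remains to show that $Q_m$ and the $D_jR_j$ have tangent ranges.

A tensor in the range of $Q_{j-1}R_j$ is fixed by $L_i$ if $i<j$ or $\tau_i\cap\tau_j=\emptyset$, and by $R_i$ if $\tau_i\supseteq\tau_j$. This range is thus a linear subspace of $\mathcal M_\le$ that contains $X$, so it is tangent. It contains the range of $D_jR_j$. The same argument applies to $Q_m$. $\square$

### 3.2. The second fundamental form

The second fundamental form $h$ at $X$ is the symmetric bilinear map with $h(\xi,\xi)=(I-P_X)\ddot Y(0)$ for curves in $\mathcal M$ with $Y(0)=X$ and $\dot Y(0)=\xi$. For $Z\in\mathcal V$, the Weingarten map $W_Z$ is the symmetric operator on $\mathcal T_X\mathcal M$ given by

$$\langle W_Z\xi,\eta\rangle=\langle Z,h(\xi,\eta)\rangle.$$

Its eigenvalues are the principal curvatures associated with $Z$. The derivative of the projector in the direction $\xi$ has the standard splitting into a tangent and a normal part,

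$$P'_X[\xi]Z=W_Z\xi+h(\xi,P_XZ).\tag{3.2}$$

Let $U*_jV$ be the tensor with $\tau_j$-unfolding $\mathbf U^{(\tau_j)}(\mathbf X^{(\tau_j)})^+\mathbf V^{(\tau_j)}$. Differentiating (3.1) twice and polarizing gives

$$B_jh(\xi,\eta)=B_j(\xi*_j\eta+\eta*_j\xi).\tag{3.3}$$

In the TT format we also use the mutually orthogonal projectors $E_l=R_{l+1}-R_l$, where $R_{m+1}=I$. Lemma 3.1, applied to $\mathcal S$ and to the family of complements, gives

$$I-P_X=\sum_{i\le l}D_iE_l,\qquad E_lP_X=L_lE_l.\tag{3.4}$$

For $i\le j\le l$ we have $D_iE_l=D_iE_lB_j$, where $D_i$ acts on the rows and $E_l$ on the columns of the $\tau_j$-unfolding. Thus (3.3) yields

$$D_iE_l\,h(\xi,\eta)=(D_i\xi)*_j(E_l\eta)+(D_i\eta)*_j(E_l\xi)\qquad\text{for every }j\in[i,l].\tag{3.5}$$

## 4. Optimal curvature bounds

### 4.1. Statement of the results

We measure $Z$ either by its unfoldings or by its discarded blocks:

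$$|Z|_\Phi=\max_j\Phi(\mathbf Z^{(\tau_j)}),\qquad [Z]_\Phi=\max_j\Phi\big((B_jZ)^{(\tau_j)}\big).$$

For a given family $\mathcal S$, let $C_\Phi$ and $\Lambda_\Phi$ be the smallest constants such that

$$\|P'_X[\xi]Z\|\le C_\Phi\,\frac{\|\xi\|\,|Z|_\Phi}{\rho(X)},\qquad \|W_Z\|_2\le\Lambda_\Phi\,\frac{[Z]_\Phi}{\rho(X)}\tag{4.1}$$

for all mode sizes and ranks, and all $X\in\mathcal M$, $\xi\in\mathcal T_X\mathcal M$ and $Z\in\mathcal V$. Letting $\tilde X\to X$ shows that any version of (1.2) with $|Z|_\Phi$ in place of $\|Z\|$ needs $C\ge C_\Phi$. Proposition 4.5 gives the converse.

**THEOREM 4.1.** *Let $d\ge3$.*

*(i) For the Frobenius norm and both formats,*
$$\sqrt{2-2/d}\le C_\Phi\le\kappa:=\sqrt{2-2/(m+1)}.$$
*For TT the two bounds coincide.*

*(ii) For every weak norm and every HT tree, $\sqrt{d/8}\le C_\Phi\le\sqrt{12d}$.*

*(iii) For every weak norm and the TT format, $\lambda_\Phi(d)/(3\pi)\le C_\Phi\le\sqrt{6d}$. For the spectral norm, moreover, $C_\Phi\ge\frac12\sqrt{d-2}$.*

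If $\Phi\ge c\|\cdot\|$, then (i) gives $C_\Phi\le\sqrt2/c$. Hence $C_\Phi$ is bounded in $d$ if and only if $\Phi$ is not weak.

**THEOREM 4.2.** *Let $d\ge3$, and let $\Phi$ be any unitarily invariant norm.*

*(i) For every HT tree, $\frac12\sqrt d\le\Lambda_\Phi\le2\sqrt d$.*

*(ii) For the TT format, $\lambda_\Phi(d)/(3\pi)\le\Lambda_\Phi\le12\pi\,\lambda_\Phi(d)$.*

*(iii) For the TT format and the nuclear norm, $\Lambda_\Phi\le4$, and $\Lambda_\Phi\to4$ as $d\to\infty$.*

Thus $\Lambda_\Phi$ is bounded in $d$ only for TT, and there only for norms equivalent to the nuclear norm.

**REMARK 1.** For TT and weak norms other than the spectral norm, Theorem 4.1(iii) shows that $C_\Phi\to\infty$, but we have not determined its order.

In the rest of this section we prove the upper bounds, writing $\rho=\rho(X)$.

### 4.2. Bounds that do not depend on the dimension

We start with a matrix inequality.

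**LEMMA 4.3.** *Let $\mathbf X$ have rank $k$ and $\sigma_k(\mathbf X)\ge\rho$. Let $\mathbf L$ and $\mathbf R$ be the orthogonal projectors onto its column and row spaces. If $\operatorname{rank}\mathbf Y\le k$, then*

$$\|(\mathbf I-\mathbf L)\mathbf Y(\mathbf I-\mathbf R)\|_*\le\frac{\|(\mathbf I-\mathbf L)\mathbf Y\|\,\|\mathbf{LY}-\mathbf X\|}{\rho}\le\frac{\|\mathbf Y-\mathbf X\|^2}{2\rho}.$$

*Proof.* Let $\mathbf S$ be an orthogonal projector of rank $k$ with $\mathbf{YS}=\mathbf Y$. The left-hand side is at most $\|(\mathbf I-\mathbf L)\mathbf Y\|\,\|\mathbf S(\mathbf I-\mathbf R)\|$. Furthermore,

$$\|\mathbf S(\mathbf I-\mathbf R)\|^2=k-\operatorname{tr}(\mathbf{SR})=\|\mathbf R(\mathbf I-\mathbf S)\|^2,\qquad \mathbf R(\mathbf I-\mathbf S)=\mathbf X^+(\mathbf X-\mathbf{LY})(\mathbf I-\mathbf S).$$

This proves the first inequality. The second holds because the squares of the two factors add up to $\|\mathbf Y-\mathbf X\|^2$. $\square$

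**LEMMA 4.4.** *Let $Y\in\mathcal M_\le$ and $Y_j=D_j(I-R_j)Y$. Then*

$$\|(I-P_X)(Y-X)\|\le\Big(\sum_j\|\mathbf Y_j^{(\tau_j)}\|_*^2\Big)^{1/2}\le\frac{\kappa}{2\rho}\|Y-X\|^2.\tag{4.2}$$

*Proof.* The first inequality follows from Lemma 3.1. Put $a_j=\|D_j(Y-X)\|^2$ for $j\le m$ and $a_{m+1}=\|Q_m(Y-X)\|^2$. These numbers add up to $\|Y-X\|^2$.

The $\tau_j$-unfolding of $Q_{j-1}Y$ has rank at most $k_j$. Lemma 4.3, applied to it, gives

$$\rho^2\|\mathbf Y_j^{(\tau_j)}\|_*^2\le a_j\|Q_j(Y-X)\|^2=a_j\sum_{l>j}a_l.$$

Finally, $\sum_{j<l}a_ja_l\le\frac{m}{2(m+1)}\big(\sum_ja_j\big)^2$, and $\frac{m}{2(m+1)}=\kappa^2/4$. $\square$

Along curves through $X$, (4.2) gives $\|h(\xi,\xi)\|\le\kappa\|\xi\|^2/\rho$. Since $W_Z$ is symmetric, it follows that

$$\|W_Z\|_2\le\kappa\,\|(I-P_X)Z\|/\rho,\tag{4.3}$$

and hence $\|h(\xi,\eta)\|\le\kappa\|\xi\|\|\eta\|/\rho$. The two terms in (3.2) are orthogonal, so the upper bound in Theorem 4.1(i) follows.

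We also have $\langle Z,(I-P_X)Y\rangle=\sum_j\langle B_jZ,Y_j\rangle$. By (4.2) and the Cauchy–Schwarz inequality,

$$\|W_Z\|_2\le\frac{\sqrt{2m}}\rho\,\max_j\|(B_jZ)^{(\tau_j)}\|_2.\tag{4.4}$$

This proves the upper bound in Theorem 4.2(i).

To pass from (4.1) to finite distances, we use Federer's argument for the Lipschitz continuity of nearest points [6].

**PROPOSITION 4.5.** *Let $\tilde X\in\mathcal M$ with $\delta=\|\tilde X-X\|<\rho/2$. Then*

$$\|(P_{\tilde X}-P_X)Z\|\le C_\Phi\,\frac{\delta}{\rho-2\delta}\,|Z|_\Phi.$$

*Proof.* For $t\in[0,1]$, write $X+t(\tilde X-X)=Y(t)+N(t)$ with a best approximation $Y(t)$. Then $\|N(t)\|\le\min(t,1-t)\delta$ and $\|Y(t)-X\|\le\delta$. Hence $Y(t)\in\mathcal M$, $\rho(Y(t))\ge\rho-\delta$, and $N(t)$ is normal at $Y(t)$.

Let $V=Y(t)-Y(s)$. By (4.2) at both points,

$$\|V\|^2=(t-s)\langle\tilde X-X,V\rangle-\langle N(t)-N(s),V\rangle\le|t-s|\,\delta\|V\|+\frac{\delta}{\rho-\delta}\|V\|^2.$$

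So $Y$ is a Lipschitz curve from $X$ to $\tilde X$, of length at most $\delta(\rho-\delta)/(\rho-2\delta)$. Integrating the first inequality in (4.1) along it proves the claim. $\square$

### 4.3. The projector in weaker norms

The next proposition gives the upper bounds in Theorem 4.1(ii) and (iii).

**PROPOSITION 4.6.** *In both formats, $C_\Phi\le\sqrt{6m}$ for every $\Phi$.*

*Proof.* Let $z=\max_j\|\mathbf Z^{(\tau_j)}\|_2$ and $\zeta=P_XZ$. By (3.2) and (4.4), it suffices to prove $\|h(\xi,\zeta)\|\le2\sqrt m\,z\|\xi\|/\rho$.

(a) The $\tau_j$-unfolding of $D_j\zeta=D_jR_jZ$ arises from that of $Z$ by orthogonal projections on the two sides. Its spectral norm is therefore at most $z$.

(b) We claim that, whenever $\sigma$ or $\sigma^c$ belongs to $\mathcal S$,

$$\big\|((I-\Pi_\sigma)\zeta)^{(\sigma)}(\mathbf X^{(\sigma)})^+\big\|_2\le\sqrt m\,z/\rho.$$

For this step, replace members of $\mathcal S$ by their complements so that $\sigma\in\mathcal S$ and every member lies in $\sigma$ or in $\sigma^c$. The members are still nested or disjoint, and $\mathcal M$ is unchanged. List the subsets of $\sigma$ first, so that $\sigma=\tau_j$ and $Q_j=L_j$.

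Since $R_iD_i\zeta=D_i\zeta$, we have $D_i\zeta=G_iX$, where $G_i=(D_i\zeta)^{(\tau_i)}(\mathbf X^{(\tau_i)})^+$ acts on the modes in $\tau_i$. By (a), $\|G_i\|_2\le z/\rho$. Thus $(I-L_j)\zeta=GX$, where $G=\sum_{i\le j}D_iG_i$ acts on the modes in $\sigma$. The summands have orthogonal ranges, so $\|G\|_2\le\sqrt m\,z/\rho$. This proves the claim.

(c) Let $Q''$ be the product of those factors of $Q_{j-1}$ that act on $\tau_j^c$. Then $Q''R_j=R_j$, and (3.3) gives

$$D_j(I-R_j)h(\xi,\zeta)=Q''\big[(D_j\xi)*_j((I-R_j)\zeta)+(D_j\zeta)*_j((I-R_j)\xi)\big].$$

By (b) with $\sigma=\tau_j^c$, and by (a), this has norm at most $(\sqrt m\|D_j\xi\|+\|\xi\|)z/\rho$. These tensors are mutually orthogonal and add up to $h(\xi,\zeta)$. Minkowski's inequality completes the proof. $\square$

### 4.4. Discarded blocks of tensor trains

Formula (3.5) allows us to distribute each component of $h$ over several unfoldings. Two choices of the distribution give the following result. By (2.1), it implies the upper bounds in Theorem 4.2(ii) and (iii).

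**PROPOSITION 4.7.** *In the TT format, let $s_{j,1}\ge s_{j,2}\ge\dots$ be the singular values of the $j$th discarded block of $Z$. Then*

$$\|W_Z\|_2\le\frac4\rho\max_j\sum_{r\ge1}s_{j,r}\qquad\text{and}\qquad\|W_Z\|_2\le\frac{12\pi}\rho\max_j\sum_{r\le\ell}s_{j,r}.$$

The first bound is an analogue of the bound of Enns [5] and Glover [9] for the gain of a stable time-invariant system by twice the sum of its Hankel singular values. Here no invariance along the train is assumed.

*Proof.* (a) Let $\xi$ be a unit tangent tensor, and put $x_i=\|D_i\xi\|$ and $y_l=\|E_l\xi\|$. Then $\sum x_i^2\le1$ and $\sum y_l^2\le1$. Rows with $x_i=0$ and columns with $y_l=0$ are omitted from the matrices below.

Choose weights $p^j_{il}$ with $\sum_{j=i}^lp^j_{il}=1$. By (3.4) and (3.5),

$$h(\xi,\xi)=2\sum_jH_j,\qquad H_j=\sum_{i\le j\le l}p^j_{il}\,(D_i\xi)*_j(E_l\xi)=B_jH_j.\tag{4.5}$$

With $\mathbf M_j=(p^j_{il}x_iy_l)_{i\le j\le l}$, we claim that

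$$\|\mathbf H_j^{(\tau_j)}\|_2\le\|\mathbf M_j\|_2/\rho,\qquad\|\mathbf H_j^{(\tau_j)}\|_*\le\|\mathbf M_j\|_*/\rho.\tag{4.6}$$

Let $\mathbf U_i$ and $\mathbf V_l$ be the $\tau_j$-unfoldings of $D_i\xi/x_i$ and $E_l\xi/y_l$. They have Frobenius norm one. The $\mathbf U_i$ have mutually orthogonal column spaces, and the $\mathbf V_l$ have mutually orthogonal row spaces. Hence the block row $\mathbf U$ of the $\mathbf U_i$ and the block column $\mathbf V$ of the $\mathbf V_l$ are contractions. The first inequality follows from

$$\mathbf H_j^{(\tau_j)}=\mathbf U\big(\mathbf M_j\otimes(\mathbf X^{(\tau_j)})^+\big)\mathbf V.$$

A term $\alpha\beta^T$ of the singular value decomposition of $\mathbf M_j$ contributes $(\sum\alpha_i\mathbf U_i)(\mathbf X^{(\tau_j)})^+(\sum\beta_l\mathbf V_l)$. This has nuclear norm at most $\|\alpha\|\|\beta\|/\rho$, which proves the second inequality.

(b) Let $\mathcal I_1,\dots,\mathcal I_m$ be consecutive intervals of lengths $x_i^2$ starting at $0$. Define $\mathcal J_1,\dots,\mathcal J_m$ in the same way with lengths $y_l^2$. Put $r_j=\sum_{i\le j}(x_i^2+y_i^2)$, and consider the strips

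$$\Omega_j=\{(u,v):r_{j-1}<u+v\le r_j\}.$$

For $i\le l$, the strips $\Omega_i,\dots,\Omega_l$ cover $\mathcal I_i\times\mathcal J_l$ up to a null set. Let $p^j_{il}$ be the fraction of this rectangle that lies in $\Omega_j$.

Then $\mathbf M_j$ is the matrix of the integral operator with kernel $1_{\Omega_j}$, taken between the orthonormal functions $1_{\mathcal I_i}/x_i$ and $1_{\mathcal J_l}/y_l$. All horizontal and vertical sections of $\Omega_j$ have length $x_j^2+y_j^2$, so Schur's test gives $\|\mathbf M_j\|_2\le x_j^2+y_j^2$. Thus $\sum_j\|\mathbf M_j\|_2\le2$. Pairing (4.5) with $Z$ and using (4.6) proves the first bound.

(c) For the second bound, put

$$\omega_j=x_j^2+y_j^2+1/m,\qquad\omega_{i,l}=\omega_i+\dots+\omega_l,\qquad p^j_{il}=\omega_j/\omega_{i,l}.$$

Then $\sum\omega_j\le3$. Fix $j$, and write $\omega_{i,l}=a_i+b_l$ with $a_i=\omega_{i,j}-\omega_j/2$ and $b_l=\omega_{j,l}-\omega_j/2$. We have $\mathbf M_j=\omega_j\,\mathcal A^*\mathcal B$, where $\mathcal A$ and $\mathcal B$ map the coordinate vectors to the functions $x_ie^{-a_it}$ and $y_le^{-b_lt}$ in $L^2(0,\infty)$. Since $a_i\ge\omega_{i,j}/2$,

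$$0\le(\mathcal A^*\mathcal A)_{ii'}=\frac{x_ix_{i'}}{a_i+a_{i'}}\le\frac{2\sqrt{\omega_i\omega_{i'}}}{\omega_{i,j}+\omega_{i',j}}.$$

The intervals $(\omega_{i,j}-\omega_i,\omega_{i,j}]$ are disjoint. The right-hand side is at most twice the matrix entry of the kernel $1/(u+v)$ between their normalized indicator functions. By Hilbert's inequality [11, Ch. IX], this kernel has norm $\pi$ on $L^2(0,\infty)$. Hence $\|\mathcal A\|_2^2\le2\pi$. Also,

$$\operatorname{tr}\mathcal A^*\mathcal A\le\sum_{i\le j}\frac{\omega_i}{\omega_{i,j}}\le1+\ln\frac{\omega_{1,j}}{\omega_j}\le1+\ln(3m)\le2\pi\ell.$$

The same estimates hold for $\mathcal B$. Therefore $\|\mathbf M_j\|_2\le2\pi\omega_j$ and $\|\mathbf M_j\|_*\le2\pi\ell\,\omega_j$. By (4.6) and von Neumann's trace inequality,

$$|\langle B_jZ,H_j\rangle|\le\frac{2\pi\omega_j}\rho\sum_{r\le\ell}s_{j,r}.$$

Summation in (4.5) gives the second bound. $\square$

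## 5. Consequences for the dynamical approximation

We follow the Gronwall argument of [13, 16]. As in [7], the velocity of the best approximation is expressed by the Weingarten map.

**THEOREM 5.1.** *Let $A$ be continuously differentiable on $[0,\bar t]$ with $\|\dot A\|\le\mu$. Let $X(t)\in\mathcal M$ be a continuously differentiable best approximation with $\rho(X(t))\ge\rho$. Suppose that the Weingarten map at $X(t)$ satisfies $\theta(t):=\|W_{A(t)-X(t)}\|_2\le\frac12$. Then the solution of (1.1) with $Y(0)=X(0)$ exists and satisfies*

$$\|Y(t)-X(t)\|\le2\mu\int_0^te^{\beta(t-s)}\theta(s)\,ds,\qquad\beta=3\mu/\rho,\tag{5.1}$$

*for $t\le\bar t$, as long as the right-hand side is at most $\rho/2$.*

*Proof.* Differentiating $P_X(A-X)=0$ and using (3.2) gives

$$(I-W_{A-X})\dot X=P_X\dot A.\tag{5.2}$$

Hence $\|\dot X\|\le2\mu$ and $\|\dot X-P_X\dot A\|\le2\mu\theta$.

Let $V=Y-X$. While $\|V\|\le2\rho/3$, we have $\rho(Y)\ge\rho/3$, and (4.2) yields

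$$\langle V,(P_Y-P_X)\dot A\rangle=\langle(I-P_X)V-(I-P_Y)V,\dot A\rangle\le\frac{4\mu}{\sqrt2\,\rho}\|V\|^2\le\beta\|V\|^2.$$

Thus $\langle V,\dot V\rangle\le\beta\|V\|^2+2\mu\theta\|V\|$, and Gronwall's inequality gives (5.1). While the right-hand side is at most $\rho/2$, the value $\|V\|=2\rho/3$ is not reached. So $Y$ remains in a compact subset of $\mathcal M$ and continues to exist. $\square$

By (4.3), the assumption on $\theta$ holds if $\|X-A\|\le\rho/3$, and (5.1) then implies

$$\|Y(t)-X(t)\|\le\beta e^{\beta t}\int_0^t\|X(s)-A(s)\|\,ds.$$

This is [16, Theorem 5.1] with all dependence on $d$ removed. For TT tensors one may use $\theta\le4[A]_\Phi/\rho$ with the nuclear norm instead, which needs no assumption on $\|X-A\|$.

Next we replace the best-approximation error by the largest truncation error of a single unfolding,

$$\varepsilon_\Phi(A)=\max_j\ \min_{\operatorname{rank}\mathbf M\le k_j}\Phi(\mathbf A^{(\tau_j)}-\mathbf M).$$

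The minimum is attained by the truncated singular value decomposition [2].

**THEOREM 5.2.** *Let $\Phi\ge\|\cdot\|$. In the setting of Theorem 5.1, replace the assumption on $\theta$ by $\|X-A\|\le\rho/(3\sqrt m)$. Then*

$$\|Y(t)-X(t)\|\le4\Lambda_\Phi\,\frac\mu\rho\int_0^te^{\beta(t-s)}\varepsilon_\Phi(A(s))\,ds,\tag{5.3}$$

*as long as the right-hand side is at most $\rho/2$. In a bound valid for all mode sizes and ranks, the factor $4\Lambda_\Phi$ cannot be replaced by a number below $\Lambda_\Phi$. This remains so if $\beta$ is enlarged, and the admissible error $\|X-A\|$ is reduced, by arbitrary functions of $d$.*

*Proof.* (a) By (4.3), $\theta\le\frac12$. Let $\mathbf M$ be the rank-$k_j$ truncation of $\mathbf A^{(\tau_j)}$. Then $\|\mathbf M-\mathbf X^{(\tau_j)}\|\le2\|A-X\|$. Splitting $\mathbf A^{(\tau_j)}$ into $\mathbf M$ and the remainder, and applying Lemma 4.3 to $\mathbf M$, we obtain

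$$[A-X]_\Phi=[A]_\Phi\le\varepsilon_\Phi(A)+2\|A-X\|^2/\rho.$$

The squared best-approximation error is at most the sum of the squared Frobenius truncation errors of the $m$ unfoldings [10, 17]. Hence $\|A-X\|\le\sqrt m\,\varepsilon_\Phi(A)$, and so $[A-X]_\Phi\le2\varepsilon_\Phi(A)$. Now (4.1) and (5.1) give (5.3).

(b) Suppose that (5.3) holds with a factor $\Lambda'$ in place of $4\Lambda_\Phi$. Let $N$ be normal at $X_0\in\mathcal M$. Let $\xi$ be a unit eigenvector of $W_N$ whose eigenvalue $\nu$ satisfies $|\nu|=\|W_N\|_2$. Take

$$A(t)=X_0+\epsilon N+t\xi.$$

For small $\epsilon$ and $t$, the tubular neighbourhood theorem gives a unique smooth best approximation with $X(0)=X_0$. We have $\dot Y(0)=\xi$, whereas (5.2) gives $\dot X(0)=\xi/(1-\epsilon\nu)$. By (3.1),

$$\varepsilon_\Phi(A(0))\le\epsilon[N]_\Phi+O(\epsilon^2).$$

Divide (5.3) by $t\epsilon$, and let first $t\to0$ and then $\epsilon\to0$. This gives $\|W_N\|_2\le\Lambda'[N]_\Phi/\rho(X_0)$. Both $W_Z$ and $[Z]_\Phi$ depend only on the normal part of $Z$, so $\Lambda'\ge\Lambda_\Phi$. $\square$

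**REMARK 2.** The smallness assumption of Theorem 5.2 is weaker than that of [16]. For TT tensors, (5.3) holds with the factor $16$ when $\varepsilon_\Phi$ is the largest sum of discarded singular values. For the largest Frobenius truncation error, the optimal factor has order $\sqrt{\ln d}$ for TT and $\sqrt d$ for HT. These optimality statements concern the prefactor only, and not the exponential.

## 6. Examples and lower bounds

The four examples below complete the proofs of Theorems 4.1 and 4.2. Each has $\rho(X)=1$. Note that $C_\Phi\ge\|W_Z\|_2/|Z|_\Phi$ in this case, by (3.2).

Examples 2 and 3 depend on a unit vector $v\in\mathbb R^K$, and we put $\phi=\Phi(\operatorname{diag}v)$. For a weak norm, $\phi$ can be made arbitrarily small by the choice of $K$ and $v$.

### 6.1. Example 1: Tensors of rank one

Let $Y(t)=(e_0+te_1/\sqrt d)^{\otimes d}$, $X=Y(0)$ and $\xi=\dot Y(0)$. Then $\|\xi\|=1$. Write $e_{il}$ for the basis tensor with $e_1$ in the modes $i,l$ and $e_0$ elsewhere. In both formats,

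$$h(\xi,\xi)=\frac2d\sum_{i<l}e_{il},\qquad\|h(\xi,\xi)\|=\sqrt{2-2/d}.$$

This is the value found in [3]. Taking $Z=\xi$ in (3.2) proves the lower bound in Theorem 4.1(i).

For TT, take instead $Z=\sum_{i<l}q^{l-i}e_{il}$ with $0<q<1$. Its $j$th discarded block is $(q^{l-i})_{i\le j<l}$, which has rank one and norm at most $q/(1-q^2)$. On the other hand,

$$\langle Z,h(\xi,\xi)\rangle\to\frac{2q}{1-q}\qquad(d\to\infty).$$

Thus $\liminf_d\Lambda_\Phi\ge2(1+q)$. Letting $q\to1$ completes the proof of Theorem 4.2(iii).

### 6.2. Example 2: One tangent direction coupled to all leaves

This example works for every HT tree. Let each mode have an orthonormal basis consisting of $e_*$ and the vectors $e_c$, $c\in\{1,\dots,d\}\times\{1,\dots,K\}$. Put

$$f_i=\sum_av_ae_{(i,a)},\qquad\Delta=\sum_ce_c^{\otimes d},\qquad F=f_1\otimes\dots\otimes f_d,\qquad X=\Delta+F.$$

The $f_i$ have disjoint supports. On any set of at least two modes, the factors of the $dK+1$ elementary tensors in $X$ are therefore orthonormal.

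For small $s$ and $2\le|\tau|\le d-2$, the $\tau$-unfolding of $X+sF$ thus has rank $dK+1$, with nonzero singular values $1$ and $1+s$. For $\tau=\{i\}$, its Gram matrix is $\sum_ce_ce_c^T+(1+s)^2f_if_i^T$, which has rank $dK$. Hence $\rho(X)=1$, and $X+sF$ has the same ranks as $X$.

Let $G_i$ act as $e_*f_i^T$ on mode $i$. The surface

$$Y(s,t)=\prod_i(I+tG_i)\,(X+sF)$$

lies in $\mathcal M$. Its first derivatives at the origin are $F$ and $\eta=\sum_iG_iX$, and its mixed derivative is $\sum_iG_iF$.

The $2d$ tensors $G_i\Delta$ and $G_iF$ are orthonormal, so $\|\eta\|=\sqrt{2d}$. The tensor $G_i(\Delta+F)$ is tangent, because $I+tG_i$ preserves all ranks.

The tensor $N_i=G_i(\Delta-F)$ lies in the range of the projector $B_j$ with $\tau_j=\{i\}$, and so it is normal. Indeed, its factor in mode $i$ is $e_*$. Its remaining factor is $\sum_cf_i(c)e_c^{\otimes(d-1)}-\bigotimes_{l\ne i}f_l$, which is orthogonal to each nonzero row $e_c^{\otimes(d-1)}+f_i(c)\bigotimes_{l\ne i}f_l$ of the unfolding of $X$.

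It follows that $h(F,\eta)=-\frac12\sum_iN_i$. For $Z=\sum_iG_i\Delta$ we obtain

$$\|W_Z\|_2\ge\frac{|\langle Z,h(F,\eta)\rangle|}{\|F\|\,\|\eta\|}=\frac{d/2}{\sqrt{2d}}=\sqrt{d/8}.$$

It remains to measure $Z$. Consider the $\tau_j$-unfolding of $G_i\Delta$.

- If $\tau_j=\{i\}$, it has rank one and norm one. Moreover, $B_jG_i\Delta=\frac12N_i$, whose unfolding has rank one and norm $1/\sqrt2$.
- If $\tau_j\ne\{i\}$, both sides contain a mode other than $i$, so its singular values are the $|v_a|$. On the side that does not contain $i$, its factors are tensor powers of the $e_c$. These lie in the column or row space of $\mathbf X^{(\tau_j)}$, so $B_jG_i\Delta=0$.

Therefore $[Z]_\Phi=1/\sqrt2$ and $|Z|_\Phi\le1+d\phi$. The first fact gives $\Lambda_\Phi\ge\frac12\sqrt d$ for every norm. For weak norms, the second gives $C_\Phi\ge\sqrt{d/8}$. This completes Theorems 4.2(i) and 4.1(ii).

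### 6.3. Example 3: A train with Hilbert matrices as discarded blocks

The logarithm in this example has the same origin as in the norm of triangular truncation [14].

We write basis tensors as words of length $d$ in the letters $0,p_a,\bar p_a,q_a,\bar q_a$, where $1\le a\le K$. Exponents denote repetition. Let

$$X=|0^d\rangle+\sum_a\big(|p_a^d\rangle+|q_a^d\rangle\big).$$

Every TT unfolding has rank $2K+1$, and its nonzero singular values equal one. Define orthonormal tensors

$$\xi_i=\sum_av_a|p_a^{i-1}\bar p_a0^{d-i}\rangle,\qquad\eta_l=\sum_bv_b|0^{l-1}\bar q_bq_b^{d-l}\rangle,$$

$$Z_{il}=\sum_{a,b}v_av_b|p_a^{i-1}\bar p_a0^{l-i-1}\bar q_bq_b^{d-l}\rangle\qquad(i<l),$$

with $i,l\in\{1,\dots,d\}$. Consider the curve

$$Y(t)=X+t\sum_i(\xi_i+\eta_i)+t^2\sum_{i<l}Z_{il}.$$

In the $\tau_j$-unfolding, the words that begin with some $p_a^j$ contribute rank at most $K$. So do the words that end with some $q_b^{d-j}$. The remaining terms are $|0^d\rangle$, $t\xi_i$, $t\eta_l$ and $t^2Z_{il}$ with $i\le j<l$, and they add up to a matrix of rank one. Hence $Y(t)\in\mathcal M$ for small $t$.

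We have $B_jZ_{il}=Z_{il}$ if $i\le j<l$, and $B_jZ_{il}=0$ otherwise. In particular,

$$Z=\sum_{i<l}\frac{Z_{il}}{l-i}$$

is normal. Therefore

$$\|W_Z\|_2\ge\frac{\langle Z,\ddot Y(0)\rangle}{\|\dot Y(0)\|^2}=\frac1d\sum_{i<l}\frac1{l-i}=\sum_{r=2}^d\frac1r\ge\ln\frac{d+1}2\ge\frac\ell3.$$

The $j$th discarded block of $Z$ has the nonzero singular values of $(1/(l-i))_{i\le j<l}$. After its rows are reversed, this is a submatrix of the $d\times d$ Hilbert matrix. The latter is positive definite, with spectral norm at most $\pi$ and trace at most $1+\ln d\le\pi\ell$. By (2.2), $[Z]_\Phi\le\pi\Phi(\mathbf I_\ell)$.

The terms of $Z$ with $j<i$ add up to $\sum_av_a|p_a^j\rangle\otimes r_a$. The $r_a$ are mutually orthogonal, since $r_a$ contains the letter $\bar p_a$, and they have a common norm of at most $d$. This part therefore has $\Phi$-norm at most $d\phi$. The same holds for the terms with $l\le j$. Thus

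$$|Z|_\Phi\le\pi\Phi(\mathbf I_\ell)+2d\phi.$$

We obtain $\Lambda_\Phi\ge\lambda_\Phi(d)/(3\pi)$ for every norm, and the same lower bound for $C_\Phi$ if $\Phi$ is weak.

### 6.4. Example 4: The TT projector in the spectral norm

By Proposition 4.7, a factor $\sqrt d$ for TT can come only from the normal part of (3.2). Let $n=d-2$ and

$$X=2^{-n/2}\sum_{w,u\in\{0,1\}^n}|w\rangle\otimes|w_1u_1\rangle\otimes\dots\otimes|w_nu_n\rangle\otimes|u\rangle.$$

The first mode has one further basis vector $|*\rangle$. Each other mode carries an additional flag bit, which is zero in $X$.

The two sides of the $\tau_j$-unfolding share the $n$ bits $u_1,\dots,u_{j-1},w_j,\dots,w_n$. Each value of these bits gives a constant block with $2^n$ entries. Hence all nonzero singular values equal one.

For $1\le r\le n$, we use the following operators.

- $J_r$ projects the first mode onto the words $w$ whose last $1$ is in position $r$.
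- $J_r'$ projects the first mode onto the words with $w_{r+1}=\dots=w_n=0$.
- $G_r$ raises the flag of mode $r+2$ from $0$ to $1$.

Put $Z=\sum_rJ_rG_rX$. Its $\tau_j$-unfolding is block diagonal. One block arises from $\mathbf X^{(\tau_j)}$ by the contraction $\sum_{r+2\le j}J_rG_r$. Each remaining term forms a block of its own, with rows selected by $J_r$ and columns selected by the flag. Thus $\|\mathbf Z^{(\tau_j)}\|_2\le1$ for all $j$.

The projector $R_l$ fixes $J_rG_rX$ for $l\ge r+2$ and annihilates it otherwise. Hence $E_{r+1}Z=J_rG_rX$. Applied to $J_rX$, the projector $L_{r+1}$ averages over the unshared bits $w_1,\dots,w_r$. By (3.4),

$$E_{r+1}P_XZ=G_rL_{r+1}J_rX=\tfrac12G_rJ_r'X.$$

Let $G_0=|*\rangle\langle0^n|$ act on the first mode, and let $\xi=G_0X$. This is a unit tangent tensor with $D_1\xi=\xi$ and $E_l\xi=0$ for all $l$. Formula (3.5) with $i=j=1$ gives

$$D_1E_{r+1}\,h(\xi,P_XZ)=\tfrac12G_0G_rJ_r'X=\tfrac12G_r\xi.$$

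These are $n$ mutually orthogonal components of $h(\xi,P_XZ)$, each of norm $\frac12$. By (3.2),

$$\|P_X'[\xi]Z\|\ge\tfrac12\sqrt{d-2}.$$

This completes the proof of Theorem 4.1(iii).
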